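# Local Entropy and the Sample Complexity of Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Peale, and Reingold (ALT 2022) characterized the sample complexity of distribution-specific realizable outcome indistinguishability by a metric entropy, with a gap of $\varepsilon^{-4}$ between their upper and lower bounds. We reduce the gap to $\varepsilon^{-2}$ for all predictor classes and show that this entropy cannot do better.

Our main result goes below this barrier. For every convex predictor class, distinguisher class, and data distribution, a local entropy characterizes the sample complexity up to a factor $\tilde O(\varepsilon^{-2/k})$ and a change of scale $O(k)$, for every $k\ge1$. Taking $k\approx\log(1/\varepsilon)$ removes the polynomial gap. The exponent $\Theta(1/k)$ is optimal. A related characterization holds without convexity when the learner must tolerate targets slightly outside the class.

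We also lower the exponent in their metric entropy duality from $2$ to $2/k$ when one of the classes is convex and symmetric. The same argument removes the $\log\log$ factor from E. Milman's duality theorem for symmetric convex bodies.

## 1 Introduction

Suppose a hospital wants to predict each patient's risk of readmission. Its records may be far too few to estimate every individual risk, yet sufficient to get the average risk right in every group that an auditor will examine. *Outcome indistinguishability* (OI), introduced by Dwork, Kim, Reingold, Rothblum, and Yona [DKRRY21], formalizes the second goal. A learner sees individuals drawn from a distribution $\mu$, with outcomes generated by an unknown predictor in a class $\mathcal P$. It must return a predictor that no distinguisher in a class $\mathcal D$ can tell from the truth with advantage above $\varepsilon$. We ask how many examples this takes.

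### 1.1 Sample Complexity Characterizations

Let $n(\varepsilon)$ be the number of examples needed for success probability $2/3$ when $\mu$ is known. Let $N(\mathcal P,\varepsilon)$ be the covering number of $\mathcal P$ under the maximum distinguishing advantage. Hu, Peale, and Reingold [HPR22, Theorem 13] proved that
$$\log N(\mathcal P,2\varepsilon)-O(1)\ \le\ n(\varepsilon)\ \le\ O\big(\varepsilon^{-4}\log N(\mathcal P,\varepsilon/32)\big).\tag{1}$$
This tells us which problems are learnable, but it leaves the rate of learning undetermined. Part of the gap is inherent in $N$: two problems can have the same covering numbers at every scale and sample complexities a factor $\varepsilon^{-2}$ apart (Lemma 4).

Covering numbers count the possible answers, but ignore how much one example reveals about the right one. Fano's method accounts for both. If $M$ well-separated predictors lie within Kullback–Leibler (KL) divergence $r$ of a common center, then $\Omega((\log M)/r)$ examples are necessary. Let $\Lambda(\mathcal P,\gamma)$ be the largest such ratio at separation $\gamma$. We prove a converse to this lower bound.

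### 1.2 Averaging and Side Information

Classical converses to Fano's method repeatedly shrink a ball around the target. They rely on the error metric being comparable to the statistical distance between models. In OI the two can be very different, and the learner may never get close to the target in KL divergence.

We shrink the KL radius of an *average* of targets. Draw the target from a prior, round it to a cell of diameter $O(\gamma)$, and replace it by its conditional mean in that cell. By convexity, this mean lies in $\mathcal P$. Call the prior *regular* if a short message about the target says little about the next example. Under a regular prior the conditional means are concentrated in KL divergence, so the definition of $\Lambda$ lets us round them again with a shorter message. After $k$ rounds almost no randomness remains, and the target has moved by only $O(k\gamma)$.

A prior need not be regular, but suitable side information makes it so. The second half of the proof shows that the learner can produce such side information from its own examples.

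### 1.3 Our Contributions

Our main result (Theorem 10) states that for every convex $\mathcal P$, every $\mathcal D$ and $\mu$, and every integer $k\ge1$,
$$\Omega\big(\Lambda(\mathcal P,2\varepsilon)\big)\ \le\ n(\varepsilon)\ \le\ O\big(\varepsilon^{-2/k}\log^4(2/\varepsilon)\big)\cdot\Lambda\Big(\mathcal P,\frac{\varepsilon}{21k}\Big).\tag{2}$$
With a constant change of scale, as in (1), the exponent $4$ can therefore be replaced by any positive constant. With a logarithmic change of scale the gap is polylogarithmic, and it is constant if $\mathcal P$ is closed under $p\mapsto1-p$. The exponent $\Theta(1/k)$ is necessary even for $\mathcal P=[0,1]^X$ (Lemma 11).

For arbitrary $\mathcal P$, we improve $\varepsilon^{-4}$ in (1) to the optimal $\varepsilon^{-2}$ (Theorem 3). Inequality (2) is false without convexity (Lemma 16), and for exactly realizable non-convex classes we do not get below $\varepsilon^{-2}$. We do obtain a gap of $O(k\varepsilon^{-2/k})$ for every class in a tolerant version of the problem (Theorem 12).

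Finally, [HPR22, Theorem 11] bounds a metric entropy by its dual with a factor $\varepsilon^{-2}$. We reduce this to $O(k\varepsilon^{-2/k})$ when one class is convex and symmetric (Theorem 13).

### 1.4 Related Work

Hu and Peale [HP23] characterized the distribution-free version of our problem by a mutual fat-shattering dimension. Collina, Lu, Noarov, and Roth [CLNR26] studied worst-case rates for the stronger goal of multicalibration. Our bounds concern each individual triple $(\mathcal P,\mathcal D,\mu)$.

Local entropy goes back to Le Cam [LC73] and Birgé [Bir83]; see also Yang and Barron [YB99]. It gives exact minimax rates over convex classes under Euclidean loss [Ney22, SN22]. For a single linear functional on a convex class, Donoho and Liu [DL91] showed that two-point lower bounds give the rate. Theorem 10 is a result of this kind for an arbitrary family of bounded linear functionals.

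Theorem 3 is a direct application of the minimum distance method of Yatracos [Yat85]. Our measure of regularity is an information bottleneck objective [TPB99, SS17], used in the manner of the increment proofs of regularity lemmas [FK99, Tao06]. Lemma 9 uses the selection-bias argument of Russo and Zou [RZ16].

Pietsch's duality conjecture, which was open when [HPR22] appeared, has since been disproved [Ope26]. It holds when one body is an ellipsoid [AMS04]. For general bodies in $\mathbb R^d$, the best bound we know is due to E. Milman [Mil07]. It builds on an iteration of Bourgain, Pajor, Szarek, and Tomczak-Jaegermann [BPST89], and loses $O(\log d)$ in scale and $O(\log d\log\log d)$ in entropy. These are the closest precursors of Section 6. Corollary 15 loses $O(\log d)$ in both.

### 1.5 Paper Organization

Section 2 fixes notation. Section 3 treats general classes, Section 4 proves the main theorem, and Section 5 treats tolerant learning. Section 6 concerns duality. The appendices contain a counterexample and two helper lemmas.

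## 2 Preliminaries

Logarithms are natural, classes are non-empty, and hidden constants are absolute. As in [HPR22], we set measurability aside; the reader may take $\mu$ to be discrete.

### 2.1 Outcome Indistinguishability

Fix a distribution $\mu$ on a set $X$. Write $\langle f,g\rangle=\mathbb E_{x\sim\mu}[f(x)g(x)]$ and $\|f\|_2^2=\langle f,f\rangle$. A predictor $p\in[0,1]^X$ defines a distribution $\mu_p$ on examples $(x,o)$, where $x\sim\mu$ and $o\sim\mathrm{Ber}(p(x))$.

For a bounded function class $\mathcal F$, let $\|f\|_{\mathcal F}=\sup_{g\in\mathcal F}|\langle f,g\rangle|$. Let $N_{\mathcal F}(\mathcal G,\gamma)$ be the least size of a subset of $\mathcal G$ that covers $\mathcal G$ within $\gamma$ in this seminorm. A set is *$\gamma$-separated* if its pairwise distances exceed $\gamma$. A maximal $\gamma$-separated subset is a $\gamma$-covering.

By [HPR22, Lemma 5], a distinguisher class can be viewed as a set $\mathcal D\subseteq[-1,1]^X$, and the maximum advantage between $p$ and $q$ is $\|p-q\|_{\mathcal D}$. We omit the subscript $\mathcal D$ from norms and covering numbers.

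Let $\mathsf{SAMP}(\mathcal P,\varepsilon,\delta)$ be the least $n$ for which some learner has the following guarantee. For every $p^*\in\mathcal P$, given $n$ independent examples from $\mu_{p^*}$, it outputs a predictor within $\varepsilon$ of $p^*$ with probability at least $1-\delta$. Learners know $\mathcal P,\mathcal D,\mu$ and may be randomized and inefficient.

### 2.2 Divergence and Local Entropy

For predictors, write $\mathrm{KL}(p\|q)=\mathrm{KL}(\mu_p\|\mu_q)$. Pinsker's inequality and the bound $\mathrm{KL}\le\log(1+\chi^2)$ give
$$\mathrm{KL}(p\|q)\ge2\|p-q\|_2^2\ge2\|p-q\|^2,\qquad \mathrm{KL}(p\|\tfrac12)\le\min\{\log2,\ \|2p-1\|_2^2\}.\tag{3}$$

**Definition 1 (Local entropy ratio).** For $\gamma>0$, let
$$\Lambda(\mathcal P,\gamma)=\sup\frac{\log M}{\max_i\mathrm{KL}(p_i\|q)}.$$
The supremum is over $M\ge2$, all $\gamma$-separated $p_1,\dots,p_M\in\mathcal P$, and all $q\in[0,1]^X$. It is $0$ if there is no $\gamma$-separated pair.

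One of $p_1,p_2$ is more than $\gamma/2$ from $q$, so the denominator is at least $\gamma^2/2$. This observation and the choice $q=\frac12$ show that
$$\log_2N(\mathcal P,\gamma)\le\Lambda(\mathcal P,\gamma)\le2\gamma^{-2}\log N(\mathcal P,\gamma/2).\tag{4}$$
In particular, $\Lambda(\mathcal P,\gamma)$ is either $0$ or at least $1$. If it is finite, then $\mathcal P$ has a finite $\gamma$-covering.

### 2.3 Priors and Side Information

All priors are finitely supported. Let $\theta$ be a random target drawn from a prior. For a random variable $S$ jointly distributed with $\theta$, let $\theta_S=\mathbb E[\theta\mid S]$. An example is *fresh* if, given $\theta$, it has law $\mu_\theta$ and is independent of all previously introduced variables.

We write $H$ for Shannon entropy and $I$ for mutual information. For a finite-valued $U$ and a fresh example $Z=(x,o)$, define
$$J(U\mid S)=I(U;Z\mid S)=\mathbb E\,\mathrm{KL}(\theta_{S,U}\|\theta_S).$$
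Since $x$ is independent of $(S,U)$, we have $J(U\mid S)=I(U;o\mid S,x)\le\log2$. The chain rule gives $J(U,V\mid S)=J(U\mid S)+J(V\mid S,U)$.

Let $Z_1,\dots,Z_m$ be fresh, and write $Z^t=(Z_1,\dots,Z_t)$. Then $\sum_{t=0}^{m-1}J(U\mid S,Z^t)=I(U;Z^m\mid S)\le H(U\mid S)$. Hence
$$J(U\mid S,Z^t)\le H(U\mid S)/m\quad\text{for some fixed }t<m.\tag{5}$$

For $\lambda\ge0$, the *irregularity* of $S$ is
$$\Gamma_\lambda(S)=\sup_U\big(J(U\mid S)-\lambda H(U\mid S)\big)\in[0,\log2],$$
where $U$ ranges over all finite-valued variables jointly distributed with $(\theta,S)$.

## 3 Sample Complexity for General Predictor Classes

### 3.1 Lower Bound

We start with Fano's inequality, in a form that includes the case $M=2$.

**Lemma 2.** For every $\mathcal P,\mathcal D,\mu$, every $\varepsilon>0$, and every $\delta\le1/3$, we have $\mathsf{SAMP}(\mathcal P,\varepsilon,\delta)\ge\Lambda(\mathcal P,2\varepsilon)/13$.

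*Proof.* Let $p_1,\dots,p_M\in\mathcal P$ be $2\varepsilon$-separated, let $q$ be a predictor, and draw $i$ uniformly. Consider the event that a successful learner using $n$ examples outputs a predictor within $\varepsilon$ of $p_i$. Its probability is at least $2/3$ on examples from $\mu_{p_i}$, and at most $1/M$ on examples from $\mu_q$. By data processing,
$$n\max_i\mathrm{KL}(p_i\|q)\ge\mathrm{KL}\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(1/M)\big).$$
The right side exceeds $0.056$ when $M=2$, and it exceeds $\frac23\log M-0.64$ when $M\ge3$. In both cases it is at least $(\log M)/13$. ∎

### 3.2 Upper Bound

The learner in [HPR22] estimates the correlation of the target with every distinguisher in a covering of $\mathcal D$. It is enough to use one distinguisher for each pair of candidate predictors.

**Theorem 3.** For every $\mathcal P,\mathcal D,\mu$ and all $\varepsilon,\delta\in(0,1)$,
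$$\mathsf{SAMP}(\mathcal P,\varepsilon,\delta)\le O\big(\varepsilon^{-2}(\log N(\mathcal P,\varepsilon/4)+\log(2/\delta))\big).$$

*Proof.* Let $F$ be a minimum $\varepsilon/4$-covering, which we may assume is finite. For each $(p,p')\in F^2$, choose $d\in\mathcal D$ with $|\langle d,p-p'\rangle|\ge\|p-p'\|-\varepsilon/12$. Let $\hat d=\frac1n\sum_i d(x_i)o_i$. By Hoeffding's inequality and a union bound, the stated sample size ensures that, with probability at least $1-\delta$, every chosen $d$ satisfies $|\hat d-\langle d,p^*\rangle|\le\varepsilon/12$.

Output the $\hat p\in F$ minimizing $\max_d|\hat d-\langle d,\hat p\rangle|$, where $d$ ranges over the chosen distinguishers. Some $p\in F$ is within $\varepsilon/4$ of $p^*$. Its objective is at most $\varepsilon/3$, and hence so is that of $\hat p$. The distinguisher chosen for $(p,\hat p)$ shows that $\|p-\hat p\|\le2\varepsilon/3+\varepsilon/12$. Therefore $\|\hat p-p^*\|\le\varepsilon$. ∎

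Both ends of the remaining gap are attained.

**Lemma 4.** For every integer $m\ge1$ and every $\varepsilon\le1/10$, there are two instances with convex predictor classes and identical covering numbers at all scales, such that the following holds. Both have $\log N(\mathcal P,c\varepsilon)=\Theta(m)$ for $c\in[1/4,2]$, and their sample complexities at $\delta=1/3$ are $\Theta(m)$ and $\Theta(m/\varepsilon^2)$.

*Proof.* Let $\mu$ be uniform on $m$ points, and let $t=10\varepsilon$. The first instance has $\mathcal P=[0,1]^X$ and $\mathcal D=[-t,t]^X$. The second has $\mathcal P=[\frac{1-t}2,\frac{1+t}2]^X$ and $\mathcal D=[-1,1]^X$. Both classes are isometric to $[0,1]^m$ with $t$ times the normalized $\ell_1$ distance.

A grid gives an $\varepsilon/4$-covering of size $e^{O(m)}$. The Gilbert–Varshamov bound gives $e^{\Omega(m)}$ vertices at relative distance above $2/5$, and these are $4\varepsilon$-separated. This proves the entropy estimate.

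Lemma 2 and (3), with $q=\frac12$, give both lower bounds. Theorem 3 gives the second upper bound. The first instance is the task of learning to $\ell_1$ error $1/10$, so Theorem 3 at constant accuracy gives the first. ∎

## 4 Sample Complexity for Convex Predictor Classes

We first construct learners for a known prior. A minimax argument then removes the prior.

### 4.1 Regular Side Information Locates the Target

**Lemma 5 (Rounding).** Let $0<\Lambda<\infty$ and $\Lambda(\mathcal P,\gamma)\le\Lambda$. Let $T$ be a finite-valued random element of $\mathcal P$, let $q$ be a predictor, and suppose $r=\mathbb E\,\mathrm{KL}(T\|q)$ is finite. There are $u_1,u_2,\dots\in\mathcal P$ and a positive integer $W=W(T)$ such that
$$\|T-u_W\|\le\gamma,\qquad H(W)\le2\Lambda r+\tfrac12,\qquad\Pr[W\ne1]\le\frac{2r}{\max\{\gamma^2,1/\Lambda\}}.$$

*Proof.* At step $j$, let $u_j$ minimize $\mathrm{KL}(\cdot\|q)$ among the unassigned values of $T$. Assign the label $j$ to all unassigned values within $\gamma$ of $u_j$. Let $W$ be the label of $T$.

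The predictors $u_1,\dots,u_W$ are $\gamma$-separated, and each has divergence at most $\mathrm{KL}(T\|q)$ from $q$. Thus $\log W\le\Lambda\,\mathrm{KL}(T\|q)$. Comparing the law of $W$ with the distribution $6/(\pi^2j^2)$ gives
$$H(W)\le2\,\mathbb E\log W+\log(\pi^2/6)\le2\Lambda r+\tfrac12.$$
If $W\ge2$, then $\mathrm{KL}(T\|q)\ge\max\{\gamma^2/2,(\log2)/\Lambda\}$. Markov's inequality gives the last claim. ∎

**Lemma 6.** Let $\mathcal P$ be convex, let $\gamma\in(0,1)$, and suppose $\Lambda=\Lambda(\mathcal P,\gamma)\in[1,\infty)$. For an integer $k\ge1$, put
$$\lambda=\gamma^{2/k}/(100\Lambda).$$
Let $\theta\in\mathcal P$ and $S$ be finite-valued, with $\Gamma_\lambda(S)\le\gamma^2/100$. Then there is a function $u(S)\in\mathcal P$ such that
$$\Pr\big[\|\theta-u(S)\|>(2k+1)\gamma\big]\le1/10.$$

*Proof.* Set $W_0=\theta$. Given $W_j$, define
$$T_j=\theta_{S,W_j},\qquad r_j=J(W_j\mid S)=\mathbb E\,\mathrm{KL}(T_j\|\theta_S).$$
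Then $T_0=\theta$ and $r_0\le1$. Convexity gives $T_j\in\mathcal P$. For each value of $S$, apply Lemma 5 to the conditional law of $T_j$ with $q=\theta_S$, and call the resulting label $W_{j+1}$.

Since $W_{j+1}$ is a function of $(S,W_j)$, the tower rule gives $T_{j+1}=\mathbb E[T_j\mid S,W_{j+1}]$. The values being averaged lie in one ball of radius $\gamma$, so
$$\|T_{j+1}-T_j\|\le2\gamma.\tag{6}$$
The irregularity bound and Lemma 5 give
$$r_{j+1}\le\lambda\big(2\Lambda r_j+\tfrac12\big)+\gamma^2/100.\tag{7}$$
Here $2\lambda\Lambda=\gamma^{2/k}/50$. Iterating,
$$r_k\le\frac{\gamma^2}{50}+\frac{50}{49}\Big(\frac1{200\Lambda}+\frac{\gamma^2}{100}\Big)\le\frac{\max\{\gamma^2,1/\Lambda\}}{25}.\tag{8}$$
Let $u(S)$ be the first center used in rounding $T_k$. By Lemma 5, $\Pr[W_{k+1}\ne1]\le2/25$. When $W_{k+1}=1$, we have $\|T_k-u(S)\|\le\gamma$, and (6) completes the proof. ∎

### 4.2 Learning Regular Side Information

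A variable $U$ that witnesses irregularity depends on the target, so the learner cannot observe it. The next lemma shows that a posterior sample of $U$ has the same entropy and is almost as informative.

**Lemma 7.** Let $(\theta,S,U)$ be finite-valued with a known joint law, and let $m,L\ge1$ be integers. From $S$ and at most $m$ fresh examples, one can generate a finite-valued $\hat U$ such that $H(\hat U\mid S)=H(U\mid S)$ and
$$J(U\mid S)-J(\hat U\mid S)\le\frac{J(U\mid S)}{4L}+\frac{16L^2}{m}H(U\mid S)+(L+1)e^{-L}.$$

*Proof.* Choose $t$ as in (5). Using independent randomness, draw $\hat U$ from the conditional law of $U$ given $(S,Z^t)$. Then $(S,\hat U)$ and $(S,U)$ have the same law, which proves the entropy identity.

Let $Z=(x,o)$ be another fresh example. Given $(S,Z^t)$, the variables $\hat U$ and $Z$ are independent. Therefore
$$\mathrm{KL}\big(\mathrm{law}(S,Z^t,U,Z)\,\big\|\,\mathrm{law}(S,Z^t,\hat U,Z)\big)=J(U\mid S,Z^t).$$
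Let $A$ and $B$ be the conditional laws of $(U,o)$ and $(\hat U,o)$ given $(S,x)$. Discarding $Z^t$ and using (5) gives
$$\mathbb E\,\mathrm{KL}(A\|B)\le H(U\mid S)/m.$$
Since $x$ is independent of $(S,U,\hat U)$, the laws $A$ and $B$ have the same two marginals. Let $C$ be the product of these marginals. Then
$$J(U\mid S)=\mathbb E\,\mathrm{KL}(A\|C),\qquad J(\hat U\mid S)=\mathbb E\,\mathrm{KL}(B\|C).$$

If $\theta_S(x)\in[e^{-L},1-e^{-L}]$, then $B\le e^LC$ pointwise. Lemma 17 with $\alpha=1/(4L)$ gives
$$\mathrm{KL}(A\|C)\le\Big(1+\frac1{4L}\Big)\mathrm{KL}(B\|C)+16L^2\,\mathrm{KL}(A\|B).$$
Otherwise, $\mathrm{KL}(A\|C)$ is at most the entropy of $\mathrm{Ber}(\theta_S(x))$, which is at most $(L+1)e^{-L}$.

Taking expectations gives the desired inequality with $J(\hat U\mid S)/(4L)$ as its first term. This suffices if $J(\hat U\mid S)\le J(U\mid S)$, and the claim is trivial otherwise. ∎

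Each use of Lemma 7 loses a fraction of the information in $U$. We control this loss by raising the price of entropy slightly in every round.

> **Algorithm 1: Regularization**
>
> **Parameters:** a prior, $\lambda\in(0,1]$, and an integer $L\ge1$.
>
> 1. Let $S_0$ be constant. Set $m=\lceil64L^3/\lambda\rceil$ and $\lambda_i=i\lambda/L$.
> 2. For $i=0,\dots,L-1$:
>    - Fix a conditional law of a finite-valued $U$ given $(\theta,S_i)$ such that
>    $$J(U\mid S_i)-\lambda_{i+1}H(U\mid S_i)\ge\max\{0,\ \Gamma_{\lambda_{i+1}}(S_i)-e^{-L}\}.$$
>    - Generate $\hat U$ from $m$ fresh examples by Lemma 7, and set $S_{i+1}=(S_i,\hat U)$.
> 3. Return $S_L$.

The required $U$ exists by the definition of $\Gamma$, since a constant $U$ has objective $0$.

**Lemma 8.** For every prior and all $\lambda,\tau\in(0,1]$, Algorithm 1 with a suitable $L$ uses $O(\lambda^{-1}\log^4(2/\tau))$ examples and returns a finite-valued $S$ with $\Gamma_\lambda(S)\le\tau$.

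*Proof.* Let $G_i=\Gamma_{\lambda_i}(S_i)$, so that $G_0\le1$. In round $i$, abbreviate $J=J(U\mid S_i)$, $\hat J=J(\hat U\mid S_i)$, and $H=H(U\mid S_i)$.

We have $J-\lambda_{i+1}H\ge0$ and $J-\lambda_iH\le G_i$. Together these imply
$$H\le LG_i/\lambda,\qquad J\le G_i+\lambda_iH\le LG_i.$$
Lemma 7 now gives $J-\hat J\le G_i/2+(L+1)e^{-L}$.

Let $V$ be any finite-valued variable. Applying the chain rules for $J$ and $H$ to the pair $(\hat U,V)$,
$$(\hat J-\lambda_{i+1}H)+\big(J(V\mid S_{i+1})-\lambda_{i+1}H(V\mid S_{i+1})\big)\le\Gamma_{\lambda_{i+1}}(S_i)\le J-\lambda_{i+1}H+e^{-L}.$$
Taking the supremum over $V$ yields $G_{i+1}\le G_i/2+(L+2)e^{-L}$. Hence $G_L\le2^{-L}+2(L+2)e^{-L}$, which is at most $\tau$ for some $L=O(\log(2/\tau))$. The number of examples is at most $Lm=O(L^4/\lambda)$. ∎

Call $\mathcal P$ *closed under flips* if $p\in\mathcal P$ implies $1-p\in\mathcal P$. For such classes, a single posterior sample can replace Algorithm 1.

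**Lemma 9.** Let $\mathcal P,\gamma,k,\lambda$ be as in Lemma 6, and suppose $\mathcal P$ is closed under flips. Draw $\theta$ from a prior on $\mathcal P$, and let $\theta'$ be a posterior sample after $n=\lceil16/\lambda\rceil$ examples. Then
$$\Pr\big[\|\theta-\theta'\|>(4k+2)\gamma\big]\le1/5.$$

*Proof.* Let $T=(\theta+1-\theta')/2\in\mathcal P$. Given the examples, $\theta$ and $\theta'$ are independent and identically distributed. Thus $T$ and $1-T$ have the same law, and $\mathbb ET=\frac12$. We show that $T$, viewed as a random target with constant side information, has irregularity $\Gamma_\lambda=0$.

Let $U$ be finite-valued and jointly distributed with $T$. Realize it on the same probability space as $\theta,\theta'$ and the examples. Put $f_u=\mathbb E[\theta-\theta'\mid U=u]\in[-1,1]^X$ and $v=\mathbb E\|f_U\|_2^2$. By (3),
$$\mathbb E\,\mathrm{KL}\big(\mathbb E[T\mid U]\,\|\,\tfrac12\big)\le v,$$
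so it suffices to prove $v\le16H(U)/n$.

Define $\Delta(f,p)=\sum_{i=1}^n(f(x_i)o_i-\langle f,p\rangle)$. Fix $u$ and condition on $\theta$. The summands of $\Delta(f_u,\theta)$ are independent, centered, and bounded by $2$, with variance at most $\|f_u\|_2^2$. Since $e^z\le1+z+z^2$ for $z\le1$, either choice of sign in
$$Y_u=\pm\Delta(f_u,\theta)/4-n\|f_u\|_2^2/16$$
gives $\mathbb Ee^{Y_u}\le1$. If $\rho$ is the law of $U$, Jensen's inequality yields
$$\mathbb EY_U-H(U)=\mathbb E\log\big(\rho(U)e^{Y_U}\big)\le\log\sum_u\rho(u)\,\mathbb Ee^{Y_u}\le0.$$
Therefore $|\mathbb E\Delta(f_U,\theta)|\le nv/4+4H(U)$. The same argument applies to $\theta'$, which has the same joint law with the examples as $\theta$. It follows that
$$nv=\mathbb E[\Delta(f_U,\theta')-\Delta(f_U,\theta)]\le nv/2+8H(U),$$
as required.

Lemma 6 now provides a fixed predictor within $(2k+1)\gamma$ of $T$ with probability at least $9/10$. The same predictor has this property for $1-T$. Since $\theta-\theta'=T-(1-T)$, a union bound proves the lemma. ∎

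### 4.3 The Characterization and Its Tightness

**Theorem 10 (Main theorem).** For every convex $\mathcal P\subseteq[0,1]^X$, every $\mathcal D\subseteq[-1,1]^X$, every $\mu$, all $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$, and every integer $k\ge1$,
$$\frac{\Lambda(\mathcal P,2\varepsilon)}{13}\le\mathsf{SAMP}(\mathcal P,\varepsilon,\delta)\le O\big(\varepsilon^{-2/k}\log^4(2/\varepsilon)\log(1/\delta)\big)\cdot\Lambda\Big(\mathcal P,\frac\varepsilon{21k}\Big).$$
If $\mathcal P$ is closed under flips, the factor $\log^4(2/\varepsilon)$ can be omitted. For such classes,
$$\frac{\Lambda(\mathcal P,2\varepsilon)}{13}\le\mathsf{SAMP}(\mathcal P,\varepsilon,1/3)\le O(1)\cdot\Lambda\Big(\mathcal P,\frac{\varepsilon}{21\lceil\log(2/\varepsilon)\rceil}\Big).$$

*Proof.* The lower bound is Lemma 2. For the upper bound we may assume $k\le\lceil\log(2/\varepsilon)\rceil$. Indeed, $\varepsilon^{-2/k}\le e^2$ at this value of $k$, and $\Lambda(\mathcal P,\gamma)$ is non-increasing in $\gamma$.

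Let $\gamma=\varepsilon/(21k)$ and $\Lambda=\Lambda(\mathcal P,\gamma)$. If $\Lambda=0$, then $\mathcal P$ has diameter at most $\gamma$ and no examples are needed. We may therefore assume $1\le\Lambda<\infty$. Define $\lambda$ as in Lemma 6. Since $(21k)^{2/k}\le441$, we have $1/\lambda=O(\varepsilon^{-2/k}\Lambda)$.

Fix a prior on $\mathcal P$. Apply Lemma 8 with $\tau=\gamma^2/100$, followed by Lemma 6. This gives a learner that uses $O(\lambda^{-1}\log^4(2/\varepsilon))$ examples and outputs a member of $\mathcal P$ with error at most $(4k+2)\gamma$, with probability at least $4/5$. If $\mathcal P$ is closed under flips, Lemma 9 gives the same guarantee with $O(1/\lambda)$ examples. Neither sample size depends on the prior.

Round the output to a fixed finite $\gamma$-covering of $\mathcal P$. The error becomes at most $(4k+3)\gamma\le\varepsilon/3$. By Lemma 18, a single learner achieves this error with probability at least $4/5$ for every target in $\mathcal P$.

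Run that learner on $O(\log(1/\delta))$ independent samples. With probability at least $1-\delta$, a strict majority of the outputs are within $\varepsilon/3$ of the target. In that event some output is within $2\varepsilon/3$ of a strict majority of the outputs, and any such output is within $\varepsilon$ of the target. ∎

The trade-off between sample size and scale is optimal up to the constant in the exponent.

**Lemma 11.** For every integer $k\ge1$ and every $0<\varepsilon\le4^{-50k}$, there are $X,\mu,\mathcal D$ such that $\mathcal P=[0,1]^X$ satisfies $1\le\Lambda(\mathcal P,\varepsilon/k)<\infty$ and
$$\mathsf{SAMP}(\mathcal P,\varepsilon,1/3)\ge\tfrac1{20}\,\varepsilon^{-1/(50k)}\,\Lambda(\mathcal P,\varepsilon/k).$$

*Proof.* Let $\ell=50k$, $b=\lfloor\varepsilon^{-1/\ell}\rfloor\ge4$, and $\kappa=\varepsilon/(5k)$. Let $X$ be a disjoint union of blocks $X_1,\dots,X_\ell$ of sizes $m_j=b^{j-1}$. Its size is $m\le b^\ell\le1/\varepsilon$. Take $\mu$ uniform, and let $\mathcal D$ consist of all $d$ with $|d|\le\kappa m/m_j$ on each $X_j$. Then $\mathcal D\subseteq[-1,1]^X$ and
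$$\|f\|=\kappa\sum_{j=1}^\ell\frac1{m_j}\sum_{x\in X_j}|f(x)|.$$
The diameter of $\mathcal P$ is $\kappa\ell=10\varepsilon$, so $\Lambda(\mathcal P,\varepsilon/k)\ge1$.

Draw the target uniformly from $\{0,1\}^X$. With at most $m/10$ examples, each point is unseen with probability at least $9/10$. The expected error is then at least $4.5\varepsilon$. A successful learner has expected error at most $\varepsilon+10\varepsilon/3<4.5\varepsilon$, so it needs more than $m/10$ examples.

It remains to show $\Lambda(\mathcal P,5\kappa)\le m/b$. Let $p_1,\dots,p_M$ be $5\kappa$-separated with $\mathrm{KL}(p_i\|q)\le r$, and put $t=rm/2$. By (3), $\sum_x(p_i(x)-q(x))^2\le t$. Hence the average of $|p_i-p_{i'}|$ on $X_j$ is at most $\min\{1,2\sqrt{t/m_j}\}$.

Let $j_0$ be the number of blocks with $m_j\le t/b$. The blocks after $j_0$ contribute at most
$$\kappa\Big(2+2\sum_{h\ge1}b^{-h/2}\Big)\le4\kappa$$
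to $\|p_i-p_{i'}\|$. For $j\le j_0$, divide $[0,1]$ into $2^{j_0-j+1}$ equal intervals, and record the interval containing $p_i(x)$ for each $x\in X_j$. Two predictors with the same record are within $5\kappa$, so all records are distinct. Thus
$$\log M\le\sum_{j\le j_0}(j_0-j+1)m_j\le\frac tb\sum_{h\ge1}h\,4^{1-h}\le\frac{rm}b.\qquad∎$$

In particular, a constant gap in sample size requires a change of scale of $\Omega(\log(1/\varepsilon))$, which matches the last display of Theorem 10. We do not know whether the factor $\log^4(2/\varepsilon)$ can be removed for all convex classes.

## 5 Sample Complexity of Tolerant OI

The learner of [HPR22, Lemma 9] also works for targets near $\mathcal P$, with error proportional to their distance from $\mathcal P$ plus an arbitrarily small term. For guarantees of this type, convexity is unnecessary.

Let $\mathcal P^a$ be the set of predictors within $a$ of some member of $\mathcal P$. For a ratio $A\ge4$, define
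$$\mathsf{SAMP}_A(\mathcal P,\varepsilon)=\sup_{a\ge\varepsilon}\mathsf{SAMP}(\mathcal P^a,Aa,1/3),\qquad\Lambda_A(\mathcal P,\varepsilon)=\sup_{a\ge\varepsilon}\Lambda(\mathcal P^a,Aa).$$
These two quantities agree up to an arbitrarily small power of $1/\varepsilon$ and a constant change in the ratio.

**Theorem 12.** For every $\mathcal P,\mathcal D,\mu$, every $A\ge4$, every $\varepsilon\in(0,1)$, and every integer $k\ge1$,
$$\mathsf{SAMP}_A(\mathcal P,\varepsilon)\ge\Lambda_{2A}(\mathcal P,\varepsilon)/13,\qquad\mathsf{SAMP}_{(2A+2)^{k+1}}(\mathcal P,\varepsilon)\le O(k\varepsilon^{-2/k})\,\Lambda_A(\mathcal P,\varepsilon).$$

*Proof.* The lower bound follows from Lemma 2. For the upper bound we may assume, as before, that $\Lambda=\Lambda_A(\mathcal P,\varepsilon)\in[1,\infty)$. Fix $a\ge\varepsilon$ and a prior on $\mathcal P^a$. Put $a_j=(2A+2)^ja$ and $m=\lceil100\varepsilon^{-2/k}\Lambda\rceil$.

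We construct a list $S_j$ of at most $jm$ examples and a predictor $T_j$, determined by $(\theta,S_j)$, with $\|T_j-\theta\|\le a_j-a$. This implies $T_j\in\mathcal P^{a_j}$. Start with $S_0$ empty and $T_0=\theta$. Write $r_j=\mathbb E\,\mathrm{KL}(T_j\|\theta_{S_j})$, so that $r_0\le1$.

Given $S_j$, apply Lemma 5 to $T_j$ in the class $\mathcal P^{a_j}$, at scale $Aa_j$ and with $q=\theta_{S_j}$. The resulting label satisfies $H(W\mid S_j)\le2\Lambda r_j+\frac12$. By (5), we can append fewer than $m$ examples to obtain $S_{j+1}$ with
$$J(W\mid S_{j+1})\le(2\Lambda r_j+\tfrac12)/m.$$
Set $T_{j+1}=\theta_{S_{j+1},W}$, so that the left side is $r_{j+1}$. The center $u_W$ is determined by $(S_{j+1},W)$ and is within $(A+1)a_j-a$ of $\theta$. By averaging, it is within the same distance of $T_{j+1}$. Hence $\|T_{j+1}-\theta\|\le a_{j+1}-a$.

The numbers $r_j$ satisfy (7), and therefore (8), with $\gamma=\varepsilon$. Round $T_k$ once more. With probability at least $9/10$, the first center is within $(A+1)a_k$ of $\theta$. This center depends only on $S_k$. Moving it to a fixed finite $Aa_k$-covering of $\mathcal P^{a_k}$ leaves error at most $a_{k+1}$. Lemma 18 removes the prior. ∎

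## 6 Metric Entropy Duality

For arbitrary bounded classes, the quadratic factor in the duality theorem of [HPR22] is nearly tight [HPR22, Lemma 14]. When one class is convex and symmetric, the averaging step of Lemma 6 does better.

**Theorem 13.** Let $\mathcal F_1\subseteq[-M_1,M_1]^X$ and $\mathcal F_2\subseteq[-M_2,M_2]^X$, where $M_1,M_2>0$ and $\mathcal F_2=-\mathcal F_2$ is convex. For every $\mu$, every $\varepsilon>0$, and every integer $k\ge1$,
$$\log N_{\mathcal F_2}(\mathcal F_1,\varepsilon)\le1+144k\Big(\frac{M_1M_2}\varepsilon\Big)^{2/k}\log N_{\mathcal F_1}\Big(\mathcal F_2,\frac\varepsilon{12k}\Big).$$

We prepare the proof in a finite-dimensional Euclidean space. Let $E$ be a finite set, and let $K$ be a compact convex symmetric subset of the unit ball. Assume that:

- For distinct $s,s'\in E$, some $g\in K$ satisfies $\langle s-s',g\rangle>\varepsilon$. We call $g$ a *witness*.
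- $K$ is partitioned into at most $N$ pieces, and $|\langle s,g-g'\rangle|\le2\gamma$ whenever $s\in E$ and $g,g'$ lie in one piece.

Let $s$ be uniform on $E$. View vector-valued functions on $E$ as random vectors, with norm $|w|=(\mathbb E\|w\|_2^2)^{1/2}$. For a partition $\Pi$ of $E$, let $\#\Pi$ be its number of cells, and define
$$\Psi_r(\Pi)=\max\{\mathbb E\langle s,g\rangle:\ g:E\to K,\ \ \mathbb E[g\mid\Pi]=0,\ \ |g|\le r\}.$$

Pair up the points in each cell, leaving at most one unpaired. Assign a witness and its negative to the two points of each pair, and assign $0$ to unpaired points. This shows that $\Psi_1(\Pi)\ge\frac\varepsilon2(1-\#\Pi/\#E)$. Consequently,
$$\Psi_1(\Pi)\le\varepsilon/4\quad\Longrightarrow\quad\#E\le2\,\#\Pi.\tag{9}$$

**Lemma 14.** For $r>0$ and $b\ge1$, every partition $\Pi$ has a refinement $\Pi'$ such that $\#\Pi'\le N^b\,\#\Pi$ and $\Psi_{r\sqrt b}(\Pi')\le\Psi_r(\Pi)+2\gamma$.

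*Proof.* The set $G=\{g:E\to K:\mathbb E[g\mid\Pi]=0\}$ is compact and convex, and it contains $0$. The support function of its intersection with the ball $\{|g|\le r\}$ is the infimal convolution of the two support functions, and the infimum is attained [Roc70, Corollary 16.4.1]. Thus there is a random vector $w$ with
$$\max_{g\in G}\mathbb E\langle s-w,g\rangle+r|w|=\Psi_r(\Pi).\tag{10}$$

Start from $\Pi'=\Pi$. As long as splitting every cell into at most $N$ parts can increase $|\mathbb E[w\mid\Pi']|^2$ by more than $|w|^2/b$, perform such a split. This quantity lies in $[0,|w|^2]$, so there are at most $b$ splits.

Let $g$ attain $\Psi_{r\sqrt b}(\Pi')$. Split $\Pi'$ according to the piece of $K$ containing $g$, call the result $\Pi''$, and let $\tilde g=\mathbb E[g\mid\Pi'']$. Then $\mathbb E\langle s,g-\tilde g\rangle\le2\gamma$ and $|\tilde g|\le r\sqrt b$. Also $\mathbb E[\tilde g\mid\Pi']=0$, so convexity of $K$ gives $\tilde g\in G$. By the stopping rule, Pythagoras' theorem, and Cauchy–Schwarz,
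$$\mathbb E\langle w,\tilde g\rangle=\mathbb E\big\langle\mathbb E[w\mid\Pi'']-\mathbb E[w\mid\Pi'],\ \tilde g\big\rangle\le\frac{|w|}{\sqrt b}\cdot r\sqrt b=r|w|.$$
By (10), $\mathbb E\langle s,\tilde g\rangle\le\Psi_r(\Pi)$, and the lemma follows. ∎

*Proof of Theorem 13.* Rescale so that $M_1=M_2=1$. We may assume $\varepsilon<2$. Put $\gamma=\varepsilon/(12k)$ and $N=N_{\mathcal F_1}(\mathcal F_2,\gamma)$, which we may assume is finite. Put $b=\gamma^{-2/k}\le144\varepsilon^{-2/k}$.

Let $E\subseteq\mathcal F_1$ be finite and $\varepsilon$-separated in $\|\cdot\|_{\mathcal F_2}$. Choose a witness in $\mathcal F_2$ for each pair, and let $K\subseteq\mathcal F_2$ be the symmetric convex hull of these witnesses and $0$. The assumptions above hold in the span of $E\cup K$ in $L_2(\mu)$.

The one-cell partition has $\Psi_\gamma\le\gamma$. After $k$ applications of Lemma 14, we obtain a partition with at most $N^{kb}$ cells and $\Psi_1\le(2k+1)\gamma\le\varepsilon/4$. By (9), $\#E\le2N^{kb}$, and this bounds the covering number. ∎

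For bodies in $\mathbb R^d$, let $\mathcal N(A,B)$ be the least number of translates of $B$ covering $A$, and let $A^\circ$ be the polar of $A$.

**Corollary 15.** There is an absolute constant $C$ such that, for all origin-symmetric convex bodies $A,B\subset\mathbb R^d$ and all integers $k\ge1$,
$$\log\mathcal N(A,B)\le Ck\,d^{1/k}\log\mathcal N\big(B^\circ,(Ck)^{-1}A^\circ\big).$$
In particular, $k=\lceil\log(1+d)\rceil$ makes both losses $O(\log(1+d))$.

*Proof.* Let $B_2$ be the Euclidean unit ball. By [AMS04, Theorem 1], there are absolute constants $c_1,c_2>0$ with $\mathcal N(A,c_1tB_2)\le\mathcal N(B_2,tA^\circ)^{c_2}$ for every symmetric convex body $A$ and every $t>0$. By John's theorem, after a linear change of coordinates, $K=B^\circ$ satisfies $d^{-1/2}B_2\subseteq K\subseteq B_2$.

Set $\varepsilon=1$, $\gamma=1/(4c_1+8k)$, and $N=\mathcal N(K,\gamma A^\circ)$. Let $E\subseteq A$ be a maximal set whose pairwise differences lie outside $B$. Taking $t=\gamma\sqrt d$ shows that $E$ has a partition $\Pi_0$ into at most $N^{c_2}$ cells, each contained in a ball of radius $c_1\gamma\sqrt d$. Subtracting the centers of these balls and applying Cauchy–Schwarz gives $\Psi_{1/\sqrt d}(\Pi_0)\le c_1\gamma$.

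Apply Lemma 14 $k$ times with $b=d^{1/k}$. The resulting partition has $\Psi_1\le(c_1+2k)\gamma=1/4$. By (9), $\mathcal N(A,B)\le\#E\le2N^{c_2+kb}$, which proves the claim when $N\ge2$. If $N=1$, symmetry gives $K\subseteq\gamma A^\circ$. Then $A\subseteq B$, and the left side is $0$. ∎

## References

- [AMS04] S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. *Ann. of Math.* 159, 2004.
- [Bir83] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
- [BPST89] J. Bourgain, A. Pajor, S. Szarek, N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. *Lecture Notes in Math.* 1376, 1989.
- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [DKRRY21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC* 2021.
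- [DL91] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
- [HP23] L. Hu, C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS* 2023.
- [HPR22] L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT* 2022. arXiv:2203.04536.
- [LC73] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.
- [Mil07] E. Milman. A remark on two duality relations. *Integral Equations Operator Theory* 57, 2007. arXiv:math/0603461.
- [Ney22] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.
- [Ope26] OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, 2026.
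- [Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS* 2016.
- [SN22] S. Shrotriya, M. Neykov. Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.
- [SS17] D. Strouse, D. Schwab. The deterministic information bottleneck. *Neural Computation* 29, 2017.
- [Tao06] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.
- [TPB99] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton* 1999.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
- [YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

## A Failure of Local Entropy without Convexity

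**Lemma 16.** For every $\varepsilon\le1/20$, there is an instance with $\Lambda(\mathcal P,\gamma)\le12$ for all $\gamma>0$ and $\mathsf{SAMP}(\mathcal P,\varepsilon,1/3)=\Omega(\varepsilon^{-2})$.

*Proof.* Let $X=\{\bot\}\cup Y$, where $Y$ is finite and $|Y|\ge6\varepsilon^{-4}$. Give $\bot$ mass $1/2$, and spread the rest uniformly on $Y$. Let $\mathcal D$ contain only the indicator of $\bot$. Let $\mathcal P$ consist of $p_0\equiv\frac12$ and the predictors $p_\sigma$ for $\sigma\in\{0,1\}^Y$, where $p_\sigma(\bot)=\frac12+5\varepsilon$ and $p_\sigma=\sigma$ on $Y$.

Every separated family of size at least two is a pair $\{p_0,p_\sigma\}$. Since $\|p_0-p_\sigma\|_2^2\ge1/8$, (3) shows that for any $q$, one of the two has divergence at least $1/16$ from $q$. Hence $\Lambda(\mathcal P,\gamma)\le16\log2\le12$.

Since $\|p_0-p_\sigma\|>2\varepsilon$, a successful learner distinguishes $p_0$ from a uniformly random $p_\sigma$ with advantage at least $1/3$. Unless a point of $Y$ repeats, examples from the random $p_\sigma$ are distributed as examples from $\bar p=\mathbb E p_\sigma$. By (3), $\mathrm{KL}(\bar p\|p_0)\le50\varepsilon^2$. Pinsker's inequality gives $1/3\le5\varepsilon\sqrt n+n^2/|Y|$, so $n\ge\varepsilon^{-2}/900$. ∎

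## B Helper Lemmas

**Lemma 17.** Let $A,B,C$ be distributions on a finite set, with $B\le e^LC$ for some $L\ge1$. For every $\alpha\in(0,1]$,
$$\mathrm{KL}(A\|C)\le(1+\alpha)\,\mathrm{KL}(B\|C)+\frac{4L}\alpha\mathrm{KL}(A\|B).$$

*Proof.* We may assume $\mathrm{KL}(A\|B)<\infty$. On the support of $B$, let $f=\log(B/C)\le L$.

The quantity $e^{-y}-1+y$ is at least $y^2/2$ for $y\le0$, and at least $y^2/(2+y)$ for $y\ge0$. Hence $f^2\le3L(e^{-f}-1+f)$. Since $\mathbb E_Be^{-f}\le1$, this gives $\mathbb E_Bf^2\le3L\,\mathrm{KL}(B\|C)$.

Put $s=\alpha/(3L)$, so that $sf\le1$ and $e^{sf}\le1+sf+s^2f^2$. By the Donsker–Varadhan inequality,
$$\mathbb E_Af\le\frac{\mathrm{KL}(A\|B)+\log\mathbb E_Be^{sf}}s\le\frac{3L}\alpha\mathrm{KL}(A\|B)+(1+\alpha)\mathrm{KL}(B\|C).$$
The identity $\mathrm{KL}(A\|C)=\mathrm{KL}(A\|B)+\mathbb E_Af$ completes the proof. ∎

The last lemma is the standard minimax theorem of statistical decision theory, in the form we use.

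**Lemma 18.** Let $F$ be a finite set of predictors. Suppose that for every finitely supported prior on $\mathcal P$, some learner with $n$ examples and outputs in $F$ has error above $\varepsilon$ with probability at most $\delta$. Then $\mathsf{SAMP}(\mathcal P,\varepsilon,\delta)\le n$.

*Proof.* Let $\nu=\mu_{1/2}^{\otimes n}$. Randomized learners with outputs in $F$ form a convex, weak-$*$ compact subset of $L_\infty(\nu)^F$. Each $\mu_p^{\otimes n}$ has a bounded density with respect to $\nu$. The failure probability at $p$ is therefore an affine, weak-$*$ continuous function of the learner.

For a finite $\mathcal P_0\subseteq\mathcal P$, the achievable vectors of failure probabilities form a compact convex subset of $\mathbb R^{\mathcal P_0}$. By the finite-dimensional minimax theorem, some learner fails with probability at most $\delta$ at every $p\in\mathcal P_0$. Thus the closed sets of learners that fail with probability at most $\delta$ at $p$, for $p\in\mathcal P$, have the finite intersection property. By compactness, they have a common element. ∎
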